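\documentclass[runningheads,12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mZ}{\mathcal{Z}}

\begin{document}
\mainmatter
\title{A Short Proof of Security of Wegman-Carter\\ Authentication
  with Partially Known Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Security of Wegman-Carter Authentication}
\institute{}
\maketitle

\begin{abstract}
  Quantum Key Distribution (QKD) authenticates its classical messages
  with keys that are only close to uniform. Abidin and Larsson showed
  that one round of Wegman-Carter authentication, with
  $\epsilon$-Almost Strongly Universal$_2$ hashing and a key whose
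  distribution is within trace distance $\epsilon'$ of uniform, can be
  told apart from an authentic channel with advantage at most
  $\epsilon+\epsilon'$. We give a two-paragraph proof of this theorem.
  The probability that the key has in excess of the uniform
  distribution totals at most $\epsilon'$, and the possible tags
  divide this excess among themselves. Charging each tag with its own
  share gives a bound that does not involve the attacker's strategy,
  and these bounds add up to $\epsilon+\epsilon'$. The proof needs no
  reduction to deterministic attacks, no security theorem for perfect
  keys, and no composability theorem. It covers impersonation and
  substitution together. Our simulator rejects altered tags, a
  necessary check that the original description omits.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Information-theoretically secure (ITS) authentication lets Alice and
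Bob detect tampering on a public channel, whatever the computing power
of the attacker. In the scheme of Wegman and Carter \cite{WC}, a
shared key selects a function from an $\epsilon$-Almost Strongly
Universal$_2$ ($\epsilon$-ASU$_2$) family \cite{Stinson}, and the
value of this function on the message is sent along as a tag. We
consider the mode in which each key serves for one message and one
verification, and call it WCA.

The usual analysis assumes a uniform key. In QKD \cite{BB84}, the key
comes from an earlier run of the protocol, and is only guaranteed to
be within some trace distance $\epsilon'$ of uniform. The main theorem
of Abidin and Larsson \cite[Theorem~5]{AL} states that WCA is then
indistinguishable from an authentic channel up to
$\epsilon+\epsilon'$. This paper gives a simpler proof of that
theorem. As in \cite{AL}, the attacker's knowledge is described by a
classical probability distribution on the keys.

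\subsection*{Related work, and contribution of this paper}

Cederl\"of and Larsson \cite{CL} observed that an attacker with
partial knowledge of the key may find some tags far more useful than
others. Abidin and Larsson quantified this: given one tag from a set
$\mT$, a substitution can succeed with probability as large as
$\epsilon+|\mT|\epsilon'$. A proof of the bound $\epsilon+\epsilon'$
must therefore account for all tags together. We know of two routes.

The direct proof in \cite{AL} expands the trace distance between the
real and ideal transcripts into a sum over tags. Its term-by-term
estimate pays $\epsilon'$ once for every tag, which is too much. The
authors therefore restrict to deterministic attacks, merge the terms
into one event, apply a lemma on probabilities of subsets, and recover
randomized attacks by integrating over an auxiliary probability space.
De Lazzari et al.\ \cite{DL} recently built on this proof to analyse
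mutual authentication.

The other route, the shortest known to us, goes through a perfect key.
Portmann \cite[Lemma~9]{Portmann} bounds the distance between the real
and ideal systems for a uniform key, treating impersonation and
substitution separately; see also \cite[Appendix~D]{PR} and
\cite{Ostrev}. The composability theorem \cite{Canetti}, or just the
triangle inequality, then pays $\epsilon'$ for exchanging the key.
This gives $\epsilon+\epsilon'$ for a simulator with a uniform key.
The simulator of \cite{AL} uses the imperfect key, and for it the same
argument makes two exchanges and gives $\epsilon+2\epsilon'$. A
folklore remedy is to exchange the key only in the forgery
probability, viewed as an average over keys in the manner of Dodis and
Yu \cite{DY}. In all these versions one first proves security in a
second experiment, with a uniform key, and then transfers the result.

Our contribution is the observation that a term-by-term estimate is
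enough, provided that each tag pays only for the excess probability of
the keys that produce it. The resulting bound is the same for every
forgery the attacker might try, so there is no strategy to fix and no
second experiment to analyse. The whole calculation is one sum, which
covers both kinds of attack.

The ingredients are standard. Comparing two systems that agree until a
bad event occurs is the basic step of game-based proofs
\cite{Shoup,BR}. Computing a substitution probability tag by tag goes
back to the theory of authentication codes \cite{Simmons}, and writing
the trace distance as a sum of positive parts is textbook material.
The simulator's check of the tag is taken from \cite{Portmann}. All
the bounds below are due to the earlier authors; we offer only shorter
proofs.

Section~\ref{sec:background} gives the definitions, and
Section~\ref{sec:excess} introduces the excess probability.
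Section~\ref{sec:ITS} derives the conditional bounds of \cite{AL} from
it. Section~\ref{sec:UC} proves the main theorem, using only the
definitions and Eq.~\eqref{eq:excess}. Section~\ref{sec:conclusions}
concludes.

\section{Background}
\label{sec:background}

Let $\mK$, $\mM$ and $\mT$ be finite sets of keys, messages and tags,
with $|\mM|\ge2$. We write $U$ for the uniform distribution on $\mK$,
and $P$ for the distribution of the key $K$ as the attacker sees it.
For a function $Q$ on $\mK$ and a set $A\subseteq\mK$, we put
$Q(A)=\sum_{k\in A}Q(k)$.

\begin{definition}[Trace distance and perfectness]
  Two distributions $P$ and $Q$ on $\mK$ are at \emph{trace distance}
  $\delta(P,Q)=\frac12\sum_k|P(k)-Q(k)|$. A key with distribution $P$
  is \emph{$\epsilon'$-perfect} if $\delta(P,U)\le\epsilon'$.
\end{definition}

Each key $k$ selects a function $f_k:\mM\to\mT$. The keys that give
the message $m$ the tag $t$ form the set
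\[
  \mK_{m,t}=\{k\in\mK:f_k(m)=t\}.
\]
For each fixed $m$, these sets partition $\mK$.

\begin{definition}[Almost Strongly Universal$_2$]\label{def:asu}
  The family $(f_k)_{k\in\mK}$ is \emph{$\epsilon$-ASU$_2$} if, for
  all messages $m\ne m'$ and all tags $t,t'$,
  \[
    \textbf{\emph{(a)}}\quad U(\mK_{m,t})=\frac1{|\mT|},
    \qquad\qquad
    \textbf{\emph{(b)}}\quad
    U(\mK_{m,t}\cap\mK_{m',t'})\le\frac{\epsilon}{|\mT|}.
  \]
\end{definition}

In WCA, Alice sends the pair $(m,f_K(m))$. When Bob receives
$(m',t')$, he outputs $m'$ if $f_K(m')=t'$, and the error symbol
$\bot$ otherwise.

\section{Probabilities of sets under a non-uniform key}
\label{sec:excess}

Let the key be $\epsilon'$-perfect, and define the \emph{excess} of
$k$ as $D(k)=\max\{P(k)-U(k),0\}$. The differences $P(k)-U(k)$ sum to
zero, so the positive ones make up half of $\sum_k|P(k)-U(k)|$. Hence
\begin{equation}\label{eq:excess}
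  P\le U+D,\qquad D\ge0,\qquad D(\mK)=\delta(P,U)\le\epsilon'.
\end{equation}
This is all that the main theorem needs. The following consequence,
which corresponds to Theorems~1 and~2 of \cite{AL}, is used only in
Section~\ref{sec:ITS}.

\begin{lemma}\label{lem:cond}
  If the key is $\epsilon'$-perfect, $B\subseteq A\subseteq\mK$ and
  $P(A)>0$, then
  \[
    P(B\,|\,A)\le U(B\,|\,A)+\frac{\epsilon'}{U(A)}.
  \]
\end{lemma}
\begin{proof}
  Put $r=P(B\,|\,A)$, and let $g$ equal $1$ on $B$, $0$ on
  $A\setminus B$, and $r$ outside $A$. Then $0\le g\le1$, and the mean
  of $g$ under $P$ is $r$. By \eqref{eq:excess},
  $r\le U(B)+r\big(1-U(A)\big)+\epsilon'$, that is,
  $rU(A)\le U(B)+\epsilon'$.\hfill$\square$
\end{proof}

\section{Information-theoretic security with partially known key}
\label{sec:ITS}

We first recover Theorems~3 and~4 of \cite{AL}, which describe the
attacker's position before and after she sees one particular tag.

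\begin{theorem}\label{thm:ITS}
  \emph{(Bounds for guessing probability and trace distance.)} Let the
  family be $\epsilon$-ASU$_2$ and the key $\epsilon'$-perfect. Every
  pair $(m',t')$ satisfies $P(\mK_{m',t'})\le1/|\mT|+\epsilon'$. If
  $A=\mK_{m,t}$ has $P(A)>0$, and $m'\ne m$, then
  \[
    P(\mK_{m',t'}\,|\,A)\le\epsilon+|\mT|\epsilon',
    \qquad
    \delta\big(P(\,\cdot\,|\,A),U(\,\cdot\,|\,A)\big)\le|\mT|\epsilon'.
  \]
\end{theorem}
\begin{proof}
  The first bound follows from \eqref{eq:excess} and
  Definition~\ref{def:asu}(a). For the others, use
  Lemma~\ref{lem:cond} with $U(A)=1/|\mT|$. The set
  $B=A\cap\mK_{m',t'}$ has $U(B\,|\,A)\le\epsilon$, which gives the
  second bound. For $B=\{k\in A:P(k\,|\,A)>U(k\,|\,A)\}$, the
  difference $P(B\,|\,A)-U(B\,|\,A)$ is the trace distance, which
  gives the third.\hfill$\square$
\end{proof}

The factor $|\mT|$ reflects that all of the excess may lie in a single
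set $\mK_{m,t}$. In that case none is left for the other tags, and the
next section makes use of this.

\section{Indistinguishability from Ideal Authentication}
\label{sec:UC}

A distinguisher $\mZ$, also called the environment, may be randomized
and is computationally unbounded. It knows $P$, and its coins are
independent of $K$. It may give one message to Alice and read what
appears on the channel, and it may submit one pair to Bob and read his
output. It then outputs a bit. We allow the two actions in either
order; the proof in \cite{AL} treats the order in which Alice goes
first. The \emph{advantage} of $\mZ$ is the absolute difference
between its probabilities of outputting $1$ in the following two
cases. With the best rule for choosing the bit, this is the trace
distance between its two views, the quantity bounded in \cite{AL}.

In the \emph{real} case, Alice and Bob run WCA, and a dummy adversary
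$\mA$ relays everything between the channel and $\mZ$.

In the \emph{ideal} case, they use an authentic channel $\mF$, which
shows Alice's message $m$ to a simulator $\mS$. If $\mS$ hands $m$
back, Bob receives $m$. If $\mS$ hands $\mF$ anything else, or Alice
has not yet given a message, Bob receives $\bot$. The simulator holds
a key $K$ with distribution $P$, and shows $(m,f_K(m))$ to $\mZ$. It
lets $m$ through if $\mZ$ submits the very pair it was shown, and
causes the output $\bot$ on any other submission.

This differs in one detail from the wording of \cite{AL}, where the
simulator discards the submitted tag without looking at it. Read
literally, that makes the theorem false: an environment that keeps $m$
and changes the tag gets $\bot$ in the real case and $m$ in the ideal
case. The proof in \cite{AL} takes the two cases to agree when the
message is unchanged, so it tacitly relies on the check made here.

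\begin{theorem}\label{thm:main}
  \emph{(Indistinguishability.)} Let the family be $\epsilon$-ASU$_2$
  and the key $\epsilon'$-perfect. Every distinguisher $\mZ$ has
  advantage at most $\epsilon+\epsilon'$ between

  \emph{(a)} one round of WCA with the adversary $\mA$, and

  \emph{(b)} one use of $\mF$ with the simulator $\mS$.
\end{theorem}

\begin{proof}
  Run both cases with the same key and the same coins for $\mZ$. Say
  that a \emph{forgery} occurs if the real Bob accepts a pair that
  Alice has not already sent. Without a forgery, $\mZ$ sees the same
  in both cases: the tag $f_K(m)$, the output $m$ if it relays Alice's
  pair, and $\bot$ if it submits any other. So its advantage is at
  most $\Pr\{\text{forgery}\}$.

  Condition on the first move of $\mZ$, which is independent of $K$.
  If this move is a message for Alice, call it $m$. If it is a pair
  for Bob, let $m$ be any message other than the one in that pair.
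  Either way, the submitted pair $(m',t')$ depends on $K$ only through
  $t=f_K(m)$, and it is a forgery exactly when $m'\ne m$ and
  $K\in\mK_{m',t'}$. Let $q_t(m',t')$ be the probability that $\mZ$
  submits $(m',t')$ when the tag of $m$ is $t$. Then
  \begin{equation}\label{eq:main}
    \begin{split}
      \Pr\{\text{forgery}\}
      &=\sum_t\ \sum_{m'\ne m,\;t'}q_t(m',t')\,
        P(\mK_{m,t}\cap\mK_{m',t'})\\
      &\le\sum_t\Big(\frac{\epsilon}{|\mT|}+D(\mK_{m,t})\Big)
      =\epsilon+D(\mK)\le\epsilon+\epsilon'.
    \end{split}
  \end{equation}
  The first inequality holds because $P\le U+D$ and
  Definition~\ref{def:asu}(b) bound each
  $P(\mK_{m,t}\cap\mK_{m',t'})$ by $\epsilon/|\mT|+D(\mK_{m,t})$,
  while the weights $q_t$ sum to at most $1$. The equality after it
  holds because the sets $\mK_{m,t}$ partition $\mK$.\hfill$\square$
\end{proof}

Security in the Universal Composability (UC) framework \cite{Canetti}
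asks for a simulator for every adversary. Given an adversary, run it
on top of $\mS$, and let $\mS$ draw its own key from $P$. The
adversary and the environment together form a distinguisher of the
kind above, so we obtain the following.

\begin{corollary}
  \emph{(UC security.)} One round of WCA between honest Alice and Bob,
  with $\epsilon$-ASU$_2$ hashing and an $\epsilon'$-perfect key, is
  $(\epsilon+\epsilon')$-UC-secure.
\end{corollary}

The bound cannot be lowered in general, as an example like the one in
\cite{AL} shows. Take a family with $\epsilon=1/|\mT|$, a pair
$(m',t')$, and $\epsilon'\le1-1/|\mT|$. Form $P$ from $U$ by moving
probability $\epsilon'$ from outside $\mK_{m',t'}$ into that set. If
$\mZ$ submits $(m',t')$ without giving $m'$ to Alice, the real Bob
accepts with probability $\epsilon+\epsilon'$, and the ideal Bob never
does.

\section{Conclusions}
\label{sec:conclusions}

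We have reproved that one round of Wegman-Carter authentication, with
$\epsilon$-ASU$_2$ hashing and an $\epsilon'$-perfect key, is within
$\epsilon+\epsilon'$ of an authentic channel. The proof is the single
sum \eqref{eq:main}, and of the hash family it uses only
Definition~\ref{def:asu}(b).

The sum also shows why this bound is compatible with the much larger
conditional bound $\epsilon+|\mT|\epsilon'$. A tag $t$ can help the
attacker a great deal, but its contribution to her overall chance of
forgery exceeds $\epsilon/|\mT|$ by at most $D(\mK_{m,t})$. Each key
produces exactly one tag, so the excess $\epsilon'$ is paid only once.

\end{document}
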